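# Optimal learning with white input noise and subquadratic memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher network with a fixed number of hidden units, whose weight vectors are sub-Gaussian and independent from input to input, labels $p=\alpha N$ Gaussian patterns in $N$ dimensions. The training set is presented repeatedly, with white noise on inputs and outputs, to a learner that may do any computation but keeps only $o(N^2)$ bits between presentations. A lower bound on the weight error after a fixed time is proved in the limit where $N$ and the number of presentations tend to infinity, however fast the latter grows. The bound is given by Volterra equations with kernel $(1+t)^{-2}$. It is sharp: a message-passing rule that stores $O(N)$ numbers comes arbitrarily close to it. For a linear perceptron with Gaussian weights the optimal error decays as $t^{-1/2}$ at $\alpha=1$ and as $t^{-1}$ for $\alpha>1$. With binary weights and $\alpha\le1/4$ it is at least $1/2$ at every fixed time, although unrestricted memory makes it arbitrarily small.

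## 1. Introduction

How long a network must train to reach a given accuracy is one of the oldest questions in the statistical mechanics of learning [1, 2]. Krogh [3] answered it for the delta rule in a linear perceptron with dynamic noise, and found that input noise acts as a weight decay (see also [4, 5]). He pointed to generalization and to nonlinear networks as the next steps. Such calculations describe one rule, and leave open what the best rule could do.

Optimal rules are known within restricted classes, such as on-line rules [6, 7], rules that retain only marginal distributions [8], and first-order methods using a fixed number of exact matrix products [9, 10]. There are also lower bounds for arbitrary learners with limited memory [11–13]. These give orders of magnitude, and those that allow the data to be reread become weaker as the number of passes grows [14, 15]. For clean data some such dependence is unavoidable, since a learner with $O(N)$ bits can test all binary weight vectors in turn.

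In this paper it is shown that white input noise removes this obstacle. The optimal trade-off between learning time and accuracy is found for all learners with subquadratic memory, with no upper limit on their computation or on the number of passes.

The patterns are the rows of a $p\times N$ matrix $\xi$ of independent standard Gaussians, with $p/N\to\alpha>0$. The teacher has $k$ hidden units and an $N\times k$ weight matrix $\theta$, independent of $\xi$. The rows $\theta_i$ are independent, with a fixed sub-Gaussian law normalized by $\mathbb E\,\theta_i\theta_i^{\mathsf T}=I$. The hidden fields are the rows $z^\mu$ of

$$z=N^{-1/2}\xi\theta.\tag{1}$$

Each target $\zeta^\mu\in\mathbb R$ is drawn independently from an arbitrary fixed conditional law given $z^\mu$. This covers linear and threshold perceptrons, and any network with $k$ first-layer units and known upper layers. The learner knows all these laws.

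The kinds of noise distinguished in [3] enter as follows.

(i) *Input noise.* The time integral of the input signal is
$$X(t)=t\xi+B(t),\tag{2}$$
where the entries of $B$ are independent standard Brownian motions. The noise intensity sets the unit of time. This is the limit of the correlation $\gamma e^{-\Delta|t-t'|}$ of [3] as $\Delta\to\infty$ with $2\gamma/\Delta=1$.

(ii) *Output noise.* The time integral of the target signal is $Y(t)=t\zeta+\sqrt T B'(t)$, with independent Brownian motions $B'$ and $T\ge0$.

(iii) *Internal noise.* The learner's updates may be random, so the lower bound also covers weight noise.

The interval $[0,t]$ is cut into $L$ equal presentations. In each of them the learner receives the increments of $X$ and $Y$. It replaces its state of $S$ bits by an arbitrary measurable function of the state, the increments, the time and independent random numbers. From the final state it computes an estimate $\hat\theta$, with error

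$$E=N^{-1}\|\hat\theta-\theta\|_F^2.\tag{3}$$

For the linear perceptron this is the generalization error.

## 2. The learning curve

Two functions of $k\times k$ matrices are needed, both familiar from Bayes-optimal learning with static data [16, 17]. The symbol $\preceq$ denotes the positive semidefinite order.

For $b\succeq0$ let $h=b\theta_i+\mathcal N(0,b)$, and put

$$\mathcal Q(b)=\mathbb E\big[\mathbb E(\theta_i|h)\,\mathbb E(\theta_i|h)^{\mathsf T}\big].\tag{4}$$

For $0\preceq a\prec I$ consider one pattern with field $z=\omega+\mathcal N(0,I-a)$, where $\omega\sim\mathcal N(0,a)$ and the two terms are independent. Put

$$g=(I-a)^{-1}\,\mathbb E[z-\omega\,|\,\omega,Y(t)],\qquad \mathcal R_t(a)=\mathbb E\,gg^{\mathsf T}\preceq(I-a)^{-1}.\tag{5}$$

The function $\mathcal R_\infty$ is defined with $\zeta$ in place of $Y(t)$. Finally let

$$\rho(t)=\frac t{1+t},\qquad \kappa(t)=\rho'(t)=\frac1{(1+t)^2}.$$

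The function $\mathcal Q$ is nondecreasing, because a larger $b$ gives a more informative observation. If $a\preceq a'$, realize $\omega'$ as $\omega$ plus an independent Gaussian. Then
$$\mathbb E[(I-a')^{-1}(z-\omega')\,|\,z,\omega]=(I-a)^{-1}(z-\omega).$$
Hence $g$ is a martingale along increasing paths of $(a,t)$, and $\mathcal R_t(a)$ is nondecreasing in both arguments. By Bayes' formula it is continuous in $t>0$.

Adding an observation $\sqrt\lambda\,U+\mathcal N(0,I)$ of a random vector $U$ raises $\mathbb E|\mathbb E(U|\cdot)|^2$ at the rate $\mathbb E\operatorname{tr}[\operatorname{Cov}(U|\cdot)^2]\le\mathbb E|U|^4$ in $\lambda$ [18]. With monotonicity, this shows that $\mathcal Q$ is Lipschitz. Since $\omega$ is a Gaussian observation of $z$ with signal-to-noise matrix $a(I-a)^{-1}$, it also shows that $\mathcal R_t$ is locally Lipschitz, uniformly in $t$.

The learning curve $q(t)$ is defined by

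$$\begin{aligned}
a(t)&=\int_0^t\kappa(t-u)\,q(u)\,\mathrm du,\\
b(t)&=\alpha\int_0^t\kappa(t-u)\,\mathcal R_u(a(u))\,\mathrm du,\\
q(t)&=\mathcal Q(b(t)).
\end{aligned}\tag{6}$$

Here $a(t)\preceq\rho(t)I$, so these are Lipschitz Volterra equations. They have a unique solution, and Picard iteration converges to it from any starting function with $0\preceq q\preceq I$. Write $E^*(t)=k-\operatorname{tr}q(t)$.

**Theorem.** *Fix the model of section 1, a time $t>0$ and $\varepsilon>0$, and let $N\to\infty$.*

*(i) For every sequence of learners with $S=o(N^2)$ and $L\to\infty$ there is $c>0$ such that, for large $N$,*
$$P\big(E\le E^*(t)-\varepsilon\big)\le e^{-cN}.$$

*(ii) For every sequence $L$ there are learners with $S=O(N\log(NL))$ for which*
$$P\big(E\le E^*(t)+\varepsilon\big)\to1.$$

Thus $E^*$ is the exact optimum whenever $L\to\infty$ and $N\log(NL)\ll S\ll N^2$. Some condition on $L$ is needed in (i), because for $L=1$ the learner sees all the data at once.

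The kernel has a simple meaning. Watching a component of a pattern for a time $u$ determines a fraction $\rho(u)$ of its variance. A learner with little memory can watch only a few components, and cannot start on one before it knows that the direction matters. An improvement $\mathrm dq$ made at time $u$ is therefore worth $\rho(t-u)\,\mathrm dq$ at time $t$. Integration by parts gives the first line of (6), and the same argument for the columns of $\xi$ gives the second.

## 3. Lower bound on the error

### 3.1. Coarse presentations

For $\delta>0$ put
$$X_j=\delta^{-1/2}[X(j\delta)-X((j-1)\delta)],\qquad y_j=Y(j\delta),\qquad \kappa_n=\rho((n+1)\delta)-\rho(n\delta).$$

A *$\delta$-machine* writes at step $j$ a message $M_j$ of $o(N^2)$ bits. The message is a function of $X_j$, the earlier messages and $y_1,\dots,y_j$. From the messages and these labels the machine then names subspaces $V\subset\mathbb R^N$ and $U\subset\mathbb R^p$ of dimension $o(N)$. Orthogonal projections are written $P_V$ and $P_U$.

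The weights $\theta$ have a counterpart in pattern space, the *residual*

$$s_j=N^{-1/2}\big(\xi-B(j\delta)\big)\theta.\tag{7}$$

Call an event *rare* if its probability is at most $e^{-cN}$ for some $c>0$ and all large $N$. A matrix $\bar q$ is a *weight bound* at $(\delta,j)$ if, for every sequence of $\delta$-machines and every $\varepsilon>0$, the subspace named after step $j$ satisfies
$$N^{-1}\theta^{\mathsf T}P_V\theta\preceq\bar q+\varepsilon I$$
outside a rare event. A *residual bound* $\bar r$ is defined in the same way with $p^{-1}s_j^{\mathsf T}P_Us_j$. Both extend to randomized machines, as is seen by fixing the random numbers at nearly worst values.

**Lemma.** *Fix $J\ge1$ and $0<\delta^-<\delta$.*

*(i) If $0\preceq\bar q_l\preceq I$ are weight bounds at $(\delta,l)$ for $l=1,\dots,J$, then $\mathcal R_{J\delta}\big(\sum_l\kappa_{J-l}\bar q_l\big)$ is a residual bound at $(\delta^-,J)$.*

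*(ii) If $0\preceq\bar r_l\preceq(1+l\delta)I$ are residual bounds at $(\delta,l)$ for $l=1,\dots,J$, then $\mathcal Q\big(\alpha\sum_l\kappa_{J-l}\bar r_l\big)$ is a weight bound at $(\delta^-,J)$.*

The proof, given in appendix A, is a cavity argument in the spirit of [19]. A short message can depend on a typical row or column of the data only along a few directions. A machine with slightly less noise can record those directions, so they obey the assumed bounds. Along the other directions the row or column remains Gaussian.

### 3.2. Proof of part (i) of the theorem

Start from the trivial weight bound $q_j^{(0)}=I$ and iterate

$$r_j^{(n)}=\mathcal R_{j\delta}\Big(\sum_{l=1}^j\kappa_{j-l}q_l^{(n)}\Big),\qquad q_j^{(n+1)}=\mathcal Q\Big(\alpha\sum_{l=1}^j\kappa_{j-l}r_l^{(n)}\Big).\tag{8}$$

These matrices are continuous in $\delta$, and $r_j^{(n)}\preceq(1+j\delta)I$ by (5). Apply the lemma and let $\delta$ decrease to $\delta^-$. By induction on $n$, both $q_j^{(n)}$ and $r_j^{(n)}$ are bounds at $(\delta,j)$, for all $\delta$ and $j$.

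Now take a learner as in the theorem. Fix $J\ge2$, put $\delta=t/(J-1)$, and divide the presentations into $J$ nearly equal groups. Since $L\to\infty$, each group eventually lasts less than $\delta$.

Given the increments over an interval of length $\delta$, the paths inside it are Brownian bridges whose law does not involve $\xi$ or $\zeta$. A $\delta$-machine can therefore sample these paths, run the learner through one group on an initial part of them, and write its state as $M_j$. At the end it names the column space $V$ of $\hat\theta$. Outside a rare event,

$$E\ge N^{-1}\|\theta\|_F^2-N^{-1}\|P_V\theta\|_F^2\ge k-\operatorname{tr}q_J^{(n)}-\varepsilon/2.$$

As $J\to\infty$ the sums in (8) converge to the integrals in (6), so $q_J^{(n)}$ tends to the $n$th Picard iterate at time $t$. Choosing first $n$ and then $J$ large proves (i). $\square$

## 4. An optimal learning rule

### 4.1. The rule

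The rule is a form of approximate message passing [20] in which each increment of the estimate is followed separately. Fix $J$, and put $\delta=t/J$ and $t_j=j\delta$. A presentation that straddles some $t_j$ is split there by sampling Brownian bridges. Define

$$a_j=\sum_{l=0}^{j-1}\kappa_{j-1-l}\,q_l,\qquad b_j=\alpha\sum_{l=0}^{j-1}\kappa_{j-1-l}\,r_l,\qquad q_j=\mathcal Q(b_j),\qquad r_j=\mathcal R_{t_j}(a_j).\tag{9}$$

This is an Euler scheme for (6), so $q_J\to q(t)$ as $J\to\infty$ by Gronwall's inequality.

At time $t_j$ the learner forms an $N\times k$ estimate $\hat\theta_j$ and a $p\times k$ error signal $g_j$. Initially every row of $\hat\theta_0$ is $\mathbb E\theta_i$, and $g_0=0$. Write $\Delta\hat\theta_l=\hat\theta_l-\hat\theta_{l-1}$, and similarly for other sequences, with all terms of index $-1$ equal to zero. From time $t_l$ onwards the learner accumulates the products with $\Delta\hat\theta_l$ and $\Delta g_l$ that appear in

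$$\begin{aligned}
\omega_j&=\sum_{l<j}\frac{\big[N^{-1/2}(X(t_j)-X(t_l))\,\Delta\hat\theta_l\big]}{1+t_j-t_l},\\
h_j&=\sum_{l<j}\frac{\big[N^{-1/2}(X(t_j)-X(t_l))^{\mathsf T}\Delta g_l\big]}{1+t_j-t_l}.
\end{aligned}\tag{10}$$

The square brackets indicate that the reaction terms described below are subtracted. Row by row, $\hat\theta_j$ is the posterior mean in (4), with parameter $b_j$, evaluated at $h_j$. Likewise $g_j$ is the function (5), with parameter $a_j$, evaluated at $(\omega_j,Y(t_j))$.

### 4.2. Proof of part (ii) of the theorem

The following result of Yang is used [21, theorem 2.10, remark 2.12 and appendix F]. Consider finitely many products with independent Gaussian $p\times N$ matrices $A$ of entry variance $1/N$, and with their transposes. They may alternate with polynomially bounded row-wise functions, and the initial vectors are Gaussian. Then empirical averages of polynomially bounded functions of the rows converge almost surely to averages under a limit law with these properties.

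- A product $Av$ is a centred Gaussian plus a linear combination of the vectors previously multiplied by $A^{\mathsf T}$. The coefficients are those of the regression of $v$ on the Gaussian parts of these earlier products.
- The Gaussian parts of $Av$ and $Av'$ have covariance $\mathbb E\,vv'$. They are independent of the initial vectors and of the Gaussian parts belonging to other matrices.
- The same holds for $A^{\mathsf T}$, with covariances and coefficients multiplied by $\alpha$.

Here the matrices are $\xi$ and the increments of $B$, suitably scaled. The rows of $\theta$ can be written as polynomially bounded functions of Gaussians.

The increments of $B$ are independent of the vectors they multiply, so only $\xi$ produces linear corrections. These are combinations of the $\hat\theta_l$, the $g_l$ and, through (1), $\theta$ itself. The brackets in (10) remove all but the multiple of $\theta$. For $N^{-1/2}\xi^{\mathsf T}g_l$ that multiple is $\alpha A_l\theta_i$, where $A_l$ is the coefficient of $z$ in the regression of $g_l$ on $(z,\omega_l)$. In the limit law the residual $s_J$ has covariance $I$ with $z$ and zero with $\omega_l$, so $A_l=\mathbb E\,g_ls_J^{\mathsf T}$.

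The limit law is now identified by induction. Suppose that for $l<j$ the $\hat\theta_l$ are successive posterior means of $\theta_i$, with second moments $q_l$. Suppose also that the $g_l$ form a martingale with second moments $A_l=r_l$.

The increments $\Delta\hat\theta_l$ and the remainder $\theta_i-\hat\theta_{j-1}$ are orthogonal. Hence $z$ is a sum of independent Gaussian terms $z_l\sim\mathcal N(0,\Delta q_l)$ and an independent remainder. The $l$th bracket in $\omega_j$ equals $(t_j-t_l)z_l$ plus an independent Brownian motion with covariance $\Delta q_l$ per unit time. So $\omega_j$ is the conditional mean of $z$ given all these brackets up to time $t_j$. Its covariance is
$$\sum_{l<j}\rho(t_j-t_l)\,\Delta q_l=a_j.$$
By section 2, $g_j$ continues the martingale, and $A_j=\mathbb E\,g_jg_j^{\mathsf T}=r_j$.

The $l$th bracket in $h_j$ equals $(t_j-t_l)\{\alpha\Delta r_l\,\theta_i+\mathcal N(0,\alpha\Delta r_l)\}$ plus a Brownian motion with covariance $\alpha\Delta r_l$ per unit time. These noises are independent for different $l$, because the $\Delta g_l$ are orthogonal. The joint log-likelihood of $\theta_i$ is therefore $\theta_i\cdot h_j-\frac12\theta_i^{\mathsf T}b_j\theta_i$, and $h_j=b_j\theta_i+\mathcal N(0,b_j)$. Thus $\hat\theta_j$ is the next posterior mean, with second moment $q_j$. This completes the induction, and the limiting error is $k-\operatorname{tr}q_J$.

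To meet the hypotheses of [21], replace the row-wise functions by compactly supported Lipschitz approximations in $L^2$, starting from the last one. Once the later functions are bounded and Lipschitz, the final error depends continuously on the output of an earlier one in $L^2$. Each replacement therefore costs arbitrarily little. The reaction terms are computed for the modified functions.

The rule stores $O(JkN)$ numbers. Keep them to precision $(NL)^{-3}$ and clip them at $\pm N$. With probability tending to one, clipping affects no product and only a fraction $o(1)$ of the entries of $Y$. The resulting errors are $o(\sqrt N)$ in Euclidean norm. They remain so, because the functions are bounded and Lipschitz and the scaled matrices have bounded norms. Taking $J$ large proves (ii). $\square$

## 5. Learning times

**Corollary 1.** *The function $q(t)$ is nondecreasing. If $0\preceq q_*\prec I$ and $\mathcal Q(\alpha\rho(t)\mathcal R_\infty(q_*))\preceq q_*$, then $q(t)\preceq q_*$. If*
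$$q=\mathcal Q(\alpha\mathcal R_\infty(q))\tag{11}$$
*has a solution $q\prec I$, then $q(t)$ tends to the smallest solution as $t\to\infty$.*

*Proof.* By monotonicity, the Picard iterates started from zero are nondecreasing in time and stay below $q_*$ on $[0,t]$. Under the last assumption $q(t)$ thus has a limit lying below every solution of (11). Since $\int_0^\infty\kappa=1$, and $\mathcal R_t\to\mathcal R_\infty$ by martingale convergence, the limit is itself a solution. $\square$

Equation (11) is the fixed-point equation of message passing on clean data [16, 17]. Suppose it has a solution $q_*\prec I$ at a load $\alpha_c$. At a load $\alpha>\alpha_c$ the optimal error cannot fall below $k-\operatorname{tr}q_*$ while $\alpha\rho(t)\le\alpha_c$. Passing this level therefore takes a time of at least $\alpha_c/(\alpha-\alpha_c)$.

The memory restriction can be decisive. Take $k=1$, $\zeta=z$ and unbiased weights $\theta_i=\pm1$. Then $\mathcal Q(b)\le b$ and $\mathcal R_\infty(a)=1/(1-a)$. For $\alpha\le1/4$, corollary 1 with $q_*=1/2$ gives $E^*(t)\ge1/2$ for all $t$.

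A learner with unrestricted memory can instead fit $Y(t)/t$ by least squares over binary weights, using the patterns $X(t)/(1+t)$. The effective noise has variance $v=(1+t)^{-1}+T/t$. By Chernoff's inequality and a union bound, its error exceeds $\varepsilon$ with probability at most $2^N(1+\rho(t)\varepsilon/(4v))^{-p/2}$. This tends to zero once $t$ is large enough.

Another example is any teacher with $\mathbb E\theta_i=0$ whose target law is unchanged by $z\to-z$. Here $\mathcal Q(0)=\mathcal R_t(0)=0$, so $q(t)=0$. Such a teacher cannot be learned at any fixed load and time, however many presentations are made.

For the linear perceptron with Gaussian weights the long-time behaviour is explicit (see appendix B).

**Corollary 2.** *Let $k=1$, $\zeta=z$ and $\theta_i\sim\mathcal N(0,1)$. As $t\to\infty$,*
$$E^*(t)\sim\begin{cases}1-\alpha&\text{for }\alpha<1,\\[2pt] \sqrt{(1+T)/t}&\text{for }\alpha=1,\\[2pt] \dfrac{1+T}{(\alpha-1)t}&\text{for }\alpha>1.\end{cases}\tag{12}$$

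At $\alpha=1$ this is the exponent found in [3] for the relaxation of the delta rule. With white input noise, no learner of the class considered improves on it.

## 6. Conclusion

With white noise on the inputs, the best learning curve available to a subquadratic memory was determined for any teacher with a fixed number of first-layer units. The teacher enters through the same two functions as in the static theory. The input noise enters through a universal kernel, which expresses that a direction can be watched only after it has been found.

The results assume Gaussian patterns and fixed $k$, $\alpha$ and $t$. Input noise with a finite correlation time, the training error for random targets, and memories of order $N^2$ are not treated. In the last regime the optimum should cross over from (6) to the Bayes error.

## Appendix A. Proof of the lemma

### A.1. Rows and columns

Put $t=J\delta$, $s=s_J$ and $\delta^-=\delta/(1+\sigma^2)$. A $\delta^-$-machine may be taken to read $X_j+\sigma\eta_j$ and $y_j$, where the $\eta_j$ are independent standard Gaussian matrices. It can add the missing label noise itself.

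Its own residual differs from $s$ by $N^{-1/2}W\theta$, where $W$ is a Gaussian matrix independent of $\theta$ and of everything the machine reads. On a subspace of dimension $o(N)$ named by the machine, such a term has squared norm above $\varepsilon N$ only on a rare event. It is therefore enough to bound $s$. For the same reason, $\bar r_l$ bounds $s$ as well as $s_l$. The machine's own random numbers are now fixed, and $S=o(N^2)$ bounds the length of its messages.

Let $X=(X_1,\dots,X_J)$, $y=(y_1,\dots,y_J)$, $\bar\xi=\mathbb E(\xi|X)=\sqrt\delta\sum_jX_j/(1+t)$ and $\Sigma=\theta^{\mathsf T}\theta/N$. Then

$$s=(1+t)\big(z-N^{-1/2}\bar\xi\theta\big)=\sqrt{1+t}\;G\,\Sigma^{1/2},\tag{A1}$$

with $G$ a standard Gaussian matrix independent of $(\theta,X)$. Any fixed deviation of $\Sigma$ from $I$ is rare, and calculations involving $\Sigma^{-1}$ are made on the event $\Sigma\succeq I/2$. Up to a constant, the log-density of $z$ given $(\theta,X)$ is

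$$-\frac p2\log\det\Sigma-\frac{\operatorname{tr}(s\Sigma^{-1}s^{\mathsf T})}{2(1+t)}.\tag{A2}$$

The two parts of the lemma are proved together, using the table below. In it $e\in\mathbb R^k$ is a unit vector. The matrix $\tilde s$ is the middle expression in (A1) with $\theta_i$ set to zero and $z$ unchanged.

| | Part (i) | Part (ii) |
|---|---|---|
| site | pattern $\mu$ | input $i$ |
| number of sites $n$ | $p$ | $N$ |
| site data $x_j$, $\bar x$ | row $\mu$ of $X_j$, $\bar\xi$ | column $i$ of $X_j$, $\bar\xi$ |
| hidden variable $\chi$ | $z^\mu$ | $\theta_i$ |
| site label $y^\circ$ | $(y_1^\mu,\dots,y_J^\mu)$ | none |
| $u$ | $e\cdot s^\mu$ | $e\cdot\theta_i$ |
| $\Theta$ | $\theta/\sqrt N$ | $\tilde s/\sqrt N$ |
| $c_0$ | $\rho(t)$ | $\alpha t$ |
| $K$ | $1+t$ | $0$ |
| $D$ | $\sum_l\kappa_{J-l}\bar q_l$ | $\alpha\sum_l\kappa_{J-l}\bar r_l$ |
| claimed bound $m_*$ | $e^{\mathsf T}\mathcal R_t(D)e$ | $e^{\mathsf T}\mathcal Q(D)e$ |

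In both cases $0\preceq D\preceq c_0I$, and fixed deviations of $\rho(t)\Theta^{\mathsf T}\Theta$ from $c_0I$ are rare. The event $\|\tilde s-s\|_F^2>\varepsilon N$ is rare too, so the assumed residual bounds apply to $\tilde s$.

Put $x=(x_1,\dots,x_J)$ and $\phi=\Theta^{\mathsf T}\bar x$. In the two cases the terms of (A2) that involve $x$ are, respectively,

$$-\frac{1+t}2(\chi-\phi)^{\mathsf T}\Sigma^{-1}(\chi-\phi)\qquad\text{and}\qquad \chi^{\mathsf T}\Sigma^{-1}\phi-\frac{(1+t)|\bar x|^2}{2N}\chi^{\mathsf T}\Sigma^{-1}\chi.\tag{A3}$$

### A.2. A tilted measure

Let $\mathsf P$ be the projection on the subspace of $\mathbb R^n$ named by the machine, and let $\mathbf u$ be the vector of the values of $u$ at all sites. Suppose the lemma fails. By a finite net of unit vectors, there are $e$, $\varepsilon>0$ and a subsequence along which
$$P\big(|\mathsf P\mathbf u|^2\ge n(m_*+3\varepsilon)\big)=e^{-o(N)}.$$

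Clip $u$ at a large fixed level $\pm A$ to obtain $\bar u$, and put $\Phi=|\mathsf P\bar{\mathbf u}|^2\le A^2n$. The tails of $u$ are sub-Gaussian, so still $P(\Phi\ge n(m_*+2\varepsilon))=e^{-o(N)}$. Define
$$\mathrm d\tilde P\propto e^{\beta\Phi}\,\mathrm dP,$$
where $\beta\to0$ so slowly that $\tilde P(\Phi\ge n(m_*+\varepsilon))\to1$. Since $\mathrm d\tilde P/\mathrm dP\le e^{o(N)}$, rare events remain rare. From now on orders of magnitude of random quantities are meant in $\tilde P$-probability.

Choose a site uniformly at random, and denote it by $\circ$. Put $v=\sum_{\nu\ne\circ}\mathsf P_{\circ\nu}\bar u_\nu$. The vector of all these cavity values differs from $\mathsf P\bar{\mathbf u}$ by at most $A\sqrt{\operatorname{tr}\mathsf P}=o(\sqrt n)$. Hence $v$ is tight and

$$\liminf\tilde{\mathbb E}(2v\bar u-v^2)\ge m_*+\varepsilon.\tag{A4}$$

Also $\Phi=\Phi_0+2v\bar u+\mathsf P_{\circ\circ}\bar u^2$, where $\Phi_0$ and $v$ are determined by $\mathsf P$ and the other sites. This has the following consequence.

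(∗) Conditionally on anything that determines $\Phi_0$ and $v$, the density of $\tilde P$ with respect to $P$ lies between $\exp[\pm\beta(4A|v|+A^2)]=1+o(1)$.

### A.3. The law of a typical site

Two properties will be shown for every limit in law of $(\chi,y^\circ,\phi,v)$.

**(a)** In part (i), $\phi\sim\mathcal N(0,c_0I)$, $\chi=\phi+\mathcal N(0,I/(1+t))$, and $y^\circ$ is generated from $\chi$ as in the model. In part (ii), $\chi$ has the law of $\theta_i$, and $\phi=c_0\chi+\mathcal N(0,c_0I)$.

Under $P$ the triples $(\chi,y^\circ,x)$ of different rows are independent given $\theta$. The pairs $(\chi,x)$ of different columns are independent given $G$. Relative entropy with respect to a product measure is superadditive, and $\mathrm{KL}(\tilde P\|P)=o(N)$. So the tilt changes the conditional law of a random site by $o(1)$ in total variation.

For rows this gives (a) with convergence in total variation, since $\Sigma\to I$. For columns it gives (a) through (A1) and the identity
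$$\phi=N^{-1/2}s^{\mathsf T}\bar x+(1+t)N^{-1}|\bar x|^2\chi.$$

**(b)** The variables $\chi$ and $v$ are independent given $(y^\circ,\phi)$.

Condition on the site, $X$, $y$, the messages, and all of $(\theta,z)$ except $\chi$. This determines $\phi$, $v$ and $\Phi_0$. Under $P$ the messages add no information about $\chi$, and by (∗) the tilt is negligible.

For a row, the conditional law of $\chi$ is the one in (a), with $\Sigma$ in place of $I$. For a column, $\Sigma$ contains the term $\chi\chi^{\mathsf T}/N$. Through it, the terms of (A2) not listed in (A3) depend on $\chi$ by
$$\frac1{2N}\chi^{\mathsf T}\Big(\frac{\tilde s^{\mathsf T}\tilde s}{1+t}-pI\Big)\chi+o(1)=o(1),$$
while (A3) equals $\chi\cdot\phi-c_0|\chi|^2/2+o(1)$. Both estimates are uniform for bounded $\chi$.

In either case the conditional law is asymptotically proportional, on bounded sets, to the law of $\chi$ given $(y^\circ,\phi)$ in (a). By tightness the two are close in total variation. The independence passes to the limit. For columns this is because the limiting conditional law is continuous in $\phi$, and for rows because the law of $(y^\circ,\phi)$ converges in total variation.

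### A.4. The directions seen by the messages

Let $\mathcal O$ consist of the site, $\theta$, $z$, $y$, the messages, and the data $x$ of all other sites. Put $\tau=(S+N)/N^2$, which tends to zero.

For given $y$, prescribing the messages amounts to prescribing $X_j+\sigma\eta_j\in\mathcal A_j$ for each $j$. The set $\mathcal A_j$ depends only on the messages and labels up to step $j$. Given $\mathcal O$ and $x$, the matrices $\eta_j$ are therefore independent Gaussians conditioned on these events. This is true under both $P$ and $\tilde P$, because $\Phi$ is then fixed.

Let $e^{F_j}$ be the Gaussian probability of the $j$th event, given $X_j$. Let $\nu_j$ be the conditional law of the site's part $\eta_j^\circ$ of $\eta_j$, and let $H_j$ be its relative entropy with respect to the standard Gaussian. Summing over the values of $M_j$ gives $\mathbb E\,e^{-F_j}\le2^S$, so $\tilde{\mathbb E}(-F_j)\le S\log2+o(N)$ by Jensen's inequality. By superadditivity, the sum of $H_j$ over sites is at most $-F_j$. Hence

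$$\tilde{\mathbb E}H_j=O(\tau N).\tag{A5}$$

Let $\pi$ be the law of $x$ given $\mathcal O$ under $P$, and let $\pi_0$ be its unconditional Gaussian law. Up to a constant, $\log(\mathrm d\pi/\mathrm d\pi_0)$ is (A3) plus $\sum_jF_j$.

The gradient of $F_j$ in $x_j$ is the mean of $\nu_j$ divided by $\sigma$, so its squared norm is at most $2H_j/\sigma^2$. The gradient of (A3) in $\bar x$ is the site's row or column of $N^{-1/2}s\Sigma^{-1}\theta^{\mathsf T}$. That matrix has squared Frobenius norm $(1+t)\|G\|_F^2$, whose mean under $\tilde P$ is $O(N)$.

The Gaussian logarithmic Sobolev inequality [22] gives $\mathrm{KL}(\pi\|\pi_0)\le\frac12(1+t)\int|\nabla\log(\mathrm d\pi/\mathrm d\pi_0)|^2\,\mathrm d\pi$. With (∗) and (A5) it follows that

$$\mathrm{KL}(\pi\|\pi_0)=O(\tau N).\tag{A6}$$

Next a subspace is attached to $\nu_j$, by a greedy procedure similar to the density-restoring step of [23]. Let $H(V)$ be the relative entropy of the marginal of $\nu_j$ on $V$, so that $0\le H(V)\le H_j$. Put $d=\lceil\tau^{1/2}N\rceil$. Starting from $\{0\}$, adjoin a subspace of dimension at most $k$ whenever this raises $H(V)$ by more than $H_j/d$. The process stops at a subspace $V_j$ of dimension at most $kd$, with

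$$H(V_j+W)-H(V_j)\le H_j/d=o(1)\qquad\text{whenever }\dim W\le k.\tag{A7}$$

By lower semicontinuity it suffices to try subspaces with rational bases, so the choice is measurable.

Round $V_j$ to a subspace $\hat V_j$ from a fixed net, with $\|P_{\hat V_j}-P_{V_j}\|\le\tau$. The volume bound for nets, applied to orthonormal frames in the operator norm, shows that $O(Nd\log(1/\tau))$ bits specify $\hat V_j$.

The subspace $\hat V_j$ depends only on the site, $X_j$, and the messages and labels up to step $j$. Write $\hat V_j(x')$ for its value when $x_j$ is replaced by $x_j'$ and the messages are kept.

Put $R=\lceil\tau^{-1/4}\rceil$. Given $\mathcal O$, draw replicas $x^1,\dots,x^R$ independently from $\pi$, and draw $R'$ uniformly from $\{0,\dots,R-1\}$. Define
$$\mathcal V_l=\operatorname{span}\{\hat V_j(x^m):j\le l,\ m\le R'\},\qquad \Theta_l=(I-P_{\mathcal V_l})\Theta,\qquad C=\sum_l\kappa_{J-l}\Theta_l^{\mathsf T}\Theta_l.$$
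These objects have two properties:

$$\|P_{V_j}\Theta_l\|=o(1)\quad\text{for }j\le l,\tag{A8}$$

$$C\succeq c_0I-D-o(1)I.\tag{A9}$$

For (A8), note that $\sum_l\|P_{\mathcal V_l}\Theta\|_F^2$ increases with the number of replicas and is at most $J\|\Theta\|_F^2$. Adding one more replica therefore increases it by at most $J\|\Theta\|_F^2/R$ on average. By (∗), the increase is also $o(1)$ when the true $x$ is added instead. That increase is at least $\|P_{\hat V_j}\Theta_l\|_F^2$, which proves (A8).

For (A9), suppose first that the replicas are drawn from $\pi_0$, independently of the data. A randomized $\delta$-machine can then generate the $\eta_j$, run the given machine, and append $\hat V_j(x^1),\dots,\hat V_j(x^R)$ to its $j$th message. This takes
$$O(RNd\log(1/\tau))=O(N^2\tau^{1/4}\log(1/\tau))=o(N^2)$$
bits. After step $l$ it names the span of all the subspaces recorded so far, which has dimension $o(N)$ and contains $\mathcal V_l$.

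Fix a tolerance, and let $\mathcal B$ be the $\mathcal O$-measurable set of replica tuples for which one of these spans violates the assumed bound by more than the tolerance. By the hypothesis of the lemma, the mean of $\pi_0^{\otimes R}(\mathcal B)$ is exponentially small under $P$, and hence under $\tilde P$. Thus $\pi_0^{\otimes R}(\mathcal B)\le e^{-cN}$ with $\tilde P$-probability tending to one, for some $c>0$. By the entropy inequality and (A6),
$$\pi^{\otimes R}(\mathcal B)\le\frac{R\,\mathrm{KL}(\pi\|\pi_0)+\log2}{cN}=o(1).$$
Since $\sum_l\kappa_{J-l}=\rho(t)$, this proves (A9).

### A.5. A Gaussian component

Orthonormalize $x_J,x_{J-1},\dots,x_1$, in this order, under $\pi_0$. This gives independent standard Gaussian vectors $\hat x_l$ with

$$x_j=\sum_{l\ge j}c_{jl}\hat x_l,\qquad \bar x=\sum_l\sqrt{\kappa_{J-l}}\;\hat x_l.$$

The coefficients $c_{jl}$ do not depend on $N$. The second identity holds because $m$ observations explain a fraction $\rho(m\delta)$ of the variance of $\xi$. Put
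$$w_j=\sum_{l\ge j}c_{jl}\sqrt{\kappa_{J-l}}\;\Theta_l.$$
Only $l\ge j$ occurs here, so (A8) gives $\|P_{V_j}w_j\|=o(1)$.

Condition on $\mathcal O$, the replicas and $R'$, and write $\mathbb E'$ for the conditional mean under $P$. The law of $(x,\eta)$ is a Gaussian restricted to the events $X_j+\sigma\eta_j\in\mathcal A_j$. For $\lambda\in\mathbb R^k$ these events are invariant under the shift
$$x_j\to x_j+w_j\lambda,\qquad \eta_j^\circ\to\eta_j^\circ-w_j\lambda/\sigma.$$

The shift moves $\hat x_l$ by $\sqrt{\kappa_{J-l}}\,\Theta_l\lambda$, and so moves $\phi$ by $C\lambda$. It multiplies the Gaussian density by $\exp[-\lambda\cdot Z-\frac12\lambda^{\mathsf T}(\Lambda+\Lambda')\lambda]$, where, by (A3),
$$\Lambda=C+KC^2+o(1),\qquad \Lambda'=\sigma^{-2}\sum_jw_j^{\mathsf T}w_j,\qquad Z=Z_0(x)-\sigma^{-1}\sum_jw_j^{\mathsf T}\eta_j^\circ,$$
and $Z_0$ is affine. Change variables and continue analytically to imaginary $\lambda$. For real $\lambda$ and $\lambda'$ this gives

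$$\mathbb E'e^{\mathrm i\lambda'\cdot\phi+\mathrm i\lambda\cdot Z}=\exp\!\big[-\lambda'^{\mathsf T}C\lambda-\tfrac12\lambda^{\mathsf T}(\Lambda+\Lambda')\lambda\big]\;\mathbb E'e^{\mathrm i\lambda'\cdot\phi}.\tag{A10}$$

By (∗), the same holds under $\tilde P$ up to $o(1)$.

Now write
$$Z=Z'-\sigma^{-1}\sum_jw_j^{\mathsf T}(I-P_{V_j})\eta_j^\circ.$$
Condition further on $x$ and on all the $P_{V_j}\eta_j^\circ$, which fixes $\phi$ and $Z'$. The terms of the last sum are then independent. By (A7), the chain rule for relative entropy and Pinsker's inequality, the sum (with its factor $\sigma^{-1}$) is within $o(1)$ in total variation of a centred Gaussian. Its covariance is $\Lambda'+o(1)$, since $\|P_{V_j}w_j\|=o(1)$.

The matrix $\Lambda'$ is bounded in probability, so the corresponding factor can be cancelled. Thus (A10) holds up to $o(1)$ with $Z'$ in place of $Z$ and with $\Lambda'$ deleted.

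The case $\lambda'=0$ shows that $Z'$ is tight. Pass to a subsequence along which $(\chi,y^\circ,\phi,v,C,Z')$ converges in law. In the limit, given $(\chi,y^\circ,v,C)$, the identity says that $Z'\sim\mathcal N(0,C+KC^2)$ and that $Z'$ is independent of $\phi-(I+KC)^{-1}Z'$. So $\phi$ contains an independent Gaussian summand with covariance $C(I+KC)^{-1}$.

This covariance is monotone in $C$ for the order $\preceq$. By (A9), $C\succeq C_0$, where $C_0=c_0I-D$. On an enlarged probability space one therefore has a third property.

**(c)** $\phi=\phi_0+\psi$, where $\psi\sim\mathcal N(0,C_0(I+KC_0)^{-1})$ is independent of $(\chi,y^\circ,v,\phi_0)$.

### A.6. Comparison with a Gaussian observation

Starting from the law (a), define a noisy observation of $\phi$ by
$$\omega=D\phi/c_0+\mathcal N(0,D-D^2/c_0).$$
Under the reference law $\phi\sim\mathcal N(0,c_0I)$, the law of $\phi$ given $\omega$ is $\mathcal N(\omega,C_0)$. By (a), conditioning on $(\chi,y^\circ)$ multiplies the reference law by an exponential with quadratic part $-K|\phi|^2/2$. Given $(\chi,y^\circ,\omega)$, the variable $\phi$ is therefore Gaussian, with the same covariance as $\psi$ and some mean $\phi_1(\chi,\omega)$.

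Dividing characteristic functions shows that, given $(\chi,y^\circ)$, the pairs $(\phi,\phi_0)$ and $(\phi,\phi_1)$ have the same law. By (c), $v$ is independent of $\phi$ given $(\chi,y^\circ,\phi_0)$. So $v$ can be generated from $(\chi,y^\circ,\omega)$ without changing the law of $(\chi,y^\circ,\phi,v)$.

By (b), the resulting law of $v$ given $(\chi,y^\circ,\phi)$ does not depend on $\chi$. The laws of $\phi$ for different $\chi$ are mutually absolutely continuous. One may therefore use, in generating $v$, an independent copy of $\chi$ drawn given $y^\circ$. Then $v$ is a randomized function of $(y^\circ,\omega)$ alone.

The function $2v\bar u-v^2$ is continuous and bounded above, so (A4) passes to the limit:

$$m_*+\varepsilon\le\mathbb E(2v\bar u-v^2)\le\mathbb E\big[\mathbb E(\bar u\,|\,y^\circ,\omega)^2\big].\tag{A11}$$

In part (i), $u=(1+t)\,e\cdot(\chi-\phi)$, $\omega\sim\mathcal N(0,D)$ and $\chi=\omega+\mathcal N(0,I-D)$. Moreover $\mathbb E(u|\chi,\omega)=e^{\mathsf T}(I-D)^{-1}(\chi-\omega)$, and $Y(t)$ is a sufficient statistic for $y^\circ$. Hence $\mathbb E(u|y^\circ,\omega)=e\cdot g$, with $g$ given by (5) for $a=D$.

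In part (ii), $u=e\cdot\chi$ and $\omega=D\chi+\mathcal N(0,D)$, which is the observation in (4) for $b=D$.

In both cases $\mathbb E[\mathbb E(u|y^\circ,\omega)^2]=m_*$. The law of $(u,y^\circ,\omega)$ does not depend on the clipping level. So $A$ can be chosen at the outset to make the right side of (A11) smaller than $m_*+\varepsilon$. This contradiction proves the lemma. $\square$

## Appendix B. The linear perceptron at long times

Here $\mathcal Q(b)=b/(1+b)$ and $\mathcal R_t(a)=1/(1-a+T/t)$. Writing $f=E^*$, equation (6) becomes

$$\frac1{f(t)}=1+\alpha\int_0^t\frac{\kappa(t-u)\,\mathrm du}{(\kappa*f)(u)+(1+u)^{-1}+T/u},\tag{B1}$$

where $*$ denotes convolution on the positive half-line. For $\alpha<1$ the smallest solution of (11) is $q=\alpha$, and corollary 1 gives the first line of (12).

Let $\alpha\ge1$ and $\Gamma=1+T$. Both $q$ and $\mathcal R_u(a(u))$ are nondecreasing, so (6) gives $1/f\le1+\alpha/(f+\Gamma/t)$. Equivalently,
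$$f^2+(\alpha-1)f\ge(1-f)\,\Gamma/t.$$
This yields the lower bounds in (12).

For the upper bounds put $\nu=1/2$ if $\alpha=1$, and $\nu=1$ if $\alpha>1$. Let $c$ be any constant larger than the coefficient claimed in (12), and for $A\ge1$ put
$$\bar f(t)=\min\{1,\;ct^{-\nu}+At^{-3\nu/2}\}.$$
For $t\ge1$ and $u\le t$ one has $\bar f(u)\le\bar f(t)\,(t/\max(u,1))^{3\nu/2}$. Integrating against $\kappa$ gives $(\kappa*\bar f)(t)\le(1+O(\epsilon_t))\bar f(t)$, uniformly in $A$. Here $\epsilon_t=t^{-1}\log t$ if $\alpha=1$, and $\epsilon_t=t^{-1/2}$ if $\alpha>1$.

Insert $\bar f$ on the right of (B1) and keep only $u\ge t/2$. There the denominator is at most $(1+O(\epsilon_t))(t/u)^{3/2}(\bar f(t)+\Gamma/t)$. The right side is therefore at least
$$1+\frac{\alpha(1-O(\epsilon_t))}{\bar f(t)+\Gamma/t}.$$
This is at least $1/\bar f(t)$ provided that
$$\bar f^2+(\alpha-1-O(\epsilon_t))\bar f\ge\Gamma/t.$$
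By the choice of $c$, this condition holds for all $t\ge t_0$, with $t_0$ independent of $A$.

Choose $A$ so that $\bar f=1$ on $[0,t_0]$, where the comparison is trivial. The Picard iterates started from $\bar f$ then decrease to $f$. Hence $f\le\bar f$, which proves (12). $\square$
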